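\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\mx}[1]{\mathbf{#1}}
\newcommand{\A}{\mx{A}}
\newcommand{\B}{\mx{B}}
\newcommand{\G}{\mx{G}}
\newcommand{\I}{\mx{I}}
\newcommand{\U}{\mx{U}}
\newcommand{\X}{\mx{X}}
\newcommand{\Y}{\mx{Y}}
\newcommand{\Pj}{\boldsymbol{\Pi}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}{\boldsymbol{\alpha}}
\newcommand{\bv}{\boldsymbol{\beta}}
\newcommand{\gv}{\boldsymbol{\gamma}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\cc}{\boldsymbol{c}}
\newcommand{\ev}{\boldsymbol{e}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\yy}{\boldsymbol{y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{The cost of fast extra eigenvalues in phase-type representations}
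\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
A Markovian representation of a phase-type distribution may need extra eigenvalues, which cancel
from the Laplace transform. We fix the distribution and require all extra eigenvalues to have real
part at most $-R$. We prove that as $R\to\infty$ the least possible order is constant, linear or
exponential in $R$. The exponential case is characterized by power sums of the poles, and the exact
exponent is found whenever the last zeros of these sums are sign changes. For densities with only
one pole, of any multiplicity, the Erlang tail of Horv\'ath and Telek with the best time parameter
is asymptotically optimal, including the constant. Our construction also sharpens O'Cinneide's
characterization theorem: two distinct extra eigenvalues are always enough, and one is not.
\end{abstract}

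\section{Introduction}

By the characterization theorem of O'Cinneide \cite{OC90}, a density with rational Laplace
transform is phase-type (PH) exactly when it is positive on $(0,\infty)$ and one of its poles lies
strictly to the right of the others. The generator of a representing Markov chain has the poles
among its eigenvalues, and in general it needs extra eigenvalues too. The procedure of Horv\'ath and
Telek \cite{HT} creates extra eigenvalues of two kinds. Those of the Feedback-Erlang blocks of
Mocanu and Commault \cite{MC} are determined by the poles, and may be slower than all non-dominant
poles. Those of the added Erlang phases can be made arbitrarily fast, and an Erlang tail of rate
$\lambda$ costs $\lceil\tau\lambda\rceil$ phases for a certain time $\tau$. The constructions of
Maier \cite{Maier} and the recent ones of Peralta \cite{Per1,Per2} are concerned with existence and
with the transition structure of the chain. Lower bounds based on the position of the poles
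\cite{DD,OC91,BL} apply to all representations alike.

In this paper we ask how far the procedure of \cite{HT} can be improved in these two respects. Can
the slow extra eigenvalues be removed, so that the poles are the only slow modes of the chain? And
can a given speed be reached with fewer phases than the Erlang tail uses? We show that for every PH
distribution all extra eigenvalues can be moved to the half-plane $\Re s\le -R$, and for large $R$
even to the two points $-R$ and $-R^2$. Unless no extra eigenvalue is needed at all, this costs at
least a constant times $R$ phases. A linear cost is attained if the poles satisfy a trace
condition. Otherwise the cost is exponential in $R$, and we find the exponent apart from tangential
cases. For one density with three poles, for instance, the least order is $3^{R/2+o(R)}$. If there is
only one pole, the least order is $(\tau_*+o(1))R$, where $\tau_*$ is the infimum of the times allowed
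in \cite{HT}.

The closest earlier work concerns spectra of nonnegative matrices. Boyle and Handelman \cite{BH}
proved that a self-conjugate list with a strictly dominant positive element and positive power sums
becomes the spectrum of a nonnegative matrix after enough zeros are added, and Laffey \cite{Laffey}
bounded the number of zeros. Our trace condition is the continuous-time form of theirs. These
theorems prescribe a spectrum and not a distribution, and they do not apply when a power sum is
negative. Also, for $d\ge 2$ poles uniformized at rate $R$, the bound stated in \cite{Laffey} grows at
least like $R^{2d}$. We use a different method: the Erlang tail of \cite{HT} is applied repeatedly
inside a feedback loop, and each round moves all slow eigenvalues a little closer to the poles. A
single feedback loop is used in \cite{Per1} to create the nonreal poles.

\section{Preliminaries}

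A real square matrix is \emph{Metzler} if its off-diagonal elements are nonnegative. The column
vector of ones is $\1$, and $\phi^*$ is the Laplace transform of $\phi$.

\begin{definition}
A \emph{Markovian representation} of order $N$ of the density $f$ is a pair $(\bv,\B)$ such that
$f(x)=-\bv e^{\B x}\B\1$ for $x\ge0$, where $\bv$ is a probability row vector and $\B$ is a nonsingular
$N\times N$ Metzler matrix with $\B\1\le0$. If such a pair exists, $f$ is a \emph{PH density}.
\end{definition}

From now on $f$ is a fixed PH density. Constants may depend on $f$, but never on $R$. The
denominator of $f^*$ in lowest terms is denoted by
\[ p(s)=\prod_{j=1}^d (s+\lambda_j), \]
and its roots are the \emph{poles} of $f$. By \cite{OC90} there is a real pole $-\lambda_1<0$ such that
all poles different from it have smaller real part. Its multiplicity is denoted by $n_1$. We put
$\Lambda=\max_j\Re\lambda_j$. The characteristic polynomial of every representation is divisible by $p$.

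\begin{definition}
The \emph{extra eigenvalues} of $(\bv,\B)$ are the roots of $\det(s\I-\B)/p(s)$. We denote by $N_f(R)$
the least order of a Markovian representation of $f$ whose extra eigenvalues all have real part at
most $-R$.
\end{definition}

We will see that $N_f(R)$ is finite. For a real polynomial $q$ with roots $z_1,\dots,z_m$, listed with
multiplicity, define the \emph{power sum}
\[ S_q(x)=e^{z_1x}+\dots+e^{z_mx}. \]

\begin{definition}
A \emph{grouping} is a factorization $p=q_1\cdots q_{n_1}$ into monic real polynomials, each of which has
$-\lambda_1$ as a simple root. It is \emph{positive from} $\theta\ge0$ if $S_{q_i}(x)>0$ for all $i$ and all
$x\ge\theta$, and \emph{nonnegative from} $\theta$ if the same holds with $S_{q_i}(x)\ge0$. Let
\begin{align*}
\theta^+&=\inf\{\theta\ge 0:\text{ some grouping is positive from }\theta\},\\
\theta^-&=\inf\{\theta\ge 0:\text{ some grouping is nonnegative from }\theta\}.
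\end{align*}
The density $f$ satisfies the \emph{trace condition} if some grouping is positive from $0$.
\end{definition}

There are finitely many groupings. Since $e^{\lambda_1x}S_{q_i}(x)\to1$ as $x\to\infty$, we have
$\theta^-\le\theta^+<\infty$. The two values agree if every $S_{q_i}$ that has a positive zero changes sign at
its last one. If the dominant pole is simple, there is only one grouping. The trace condition then
says that $\sum_je^{-\lambda_jx}>0$ for all $x\geq 0$, and when it fails, $\theta^+$ is the last zero of this sum.

The results of the paper are the following three theorems.

\begin{theorem}\label{thm:main}
For every PH density $f$, exactly one of the following cases occurs.
\begin{itemize}
\item[a)] $f$ has a Markovian representation of order $d$. Then $N_f(R)=d$ for all $R$.
\item[b)] $f$ has no such representation, but satisfies the trace condition. Then there are $c,C>0$
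such that $cR\le N_f(R)\le CR$ for all large $R$.
\item[c)] $f$ violates the trace condition. Then
\[ \theta^-\le\liminf_{R\to\infty}\frac{\ln N_f(R)}{R}\le\limsup_{R\to\infty}\frac{\ln N_f(R)}{R}\le\theta^+, \]
and the lower limit is strictly positive even if $\theta^-=0$. In particular,
$N_f(R)=e^{\theta^+R+o(R)}$ if $\theta^-=\theta^+$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:two}
\begin{itemize}
\item[a)] Every PH density has, for all large $R$, a Markovian representation whose extra eigenvalues
belong to $\{-R,-R^2\}$.
\item[b)] If the trace condition holds, then for all large $\lambda$ there is a Markovian representation
whose extra eigenvalues all equal $-\lambda$. If it fails, there is no such representation for any
$\lambda>\Lambda$.
\item[c)] There is a PH density with $d=3$ for which every Markovian representation has at least two
distinct eigenvalues that are not poles.
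\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:single}
Let $f(x)=P(x)e^{-\lambda_1x}$ be a PH density, where $P$ is a polynomial, and let
\[ \tau_*=\min\{\tau\ge0:\ P^{(k)}(\tau)\ge0\text{ for all }k\ge0\}. \]
Then $N_f(R)/R\to\tau_*$ as $R\to\infty$.
\end{theorem}

For the density of Theorem \ref{thm:single}, the monocyclic representation $(\gv,\G)$ used in \cite{HT}
is a chain of $d$ phases of rate $\lambda_1$. The elements of $\gv e^{\G\tau}$ are
$e^{-\lambda_1\tau}P^{(k)}(\tau)/\lambda_1^{k+1}$, $0\le k<d$. Thus $\tau_*$ is the infimum of the times that
meet the requirement $\gv e^{\G\tau}>0$ of \cite{HT}. The theorem says that no choice of cycles and rates
improves on the Erlang tail to leading order.

\section{Procedure and proof}

This section gives the construction behind the upper bounds. The lower bounds are proved in
Appendix \ref{app:lower}, and the longer proofs of this section are in Appendix \ref{app:upper}.

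\begin{theorem}\label{thm:upper}
Suppose that some grouping is positive from $\theta\ge0$. Put
\begin{equation}\label{eq:lambda}
\lambda=R\quad\text{if }\theta=0,\qquad\lambda=R^2\quad\text{if }\theta>0.
\end{equation}
For all large $R$, the density $f$ has a Markovian representation of order $O(\lambda e^{\theta R})$ whose
extra eigenvalues belong to $\{-R,-\lambda\}$.
\end{theorem}

We fix $\theta$ and the grouping, and use \eqref{eq:lambda} throughout the section.

\subsection{Sketch of the algorithm}

It is convenient to postpone normalization to the end.

\begin{definition}
A \emph{system} is a pair $(\B,\bb)$ of a Metzler matrix and a nonnegative column vector. Its order and
characteristic polynomial are those of $\B$. It \emph{generates} the function $\phi$ if
$\phi(x)=\bv e^{\B x}\bb$ for some $\bv\ge0$.
\end{definition}

The functions generated by a system form a convex cone. For a monic real polynomial $q$, let $E(q)$ be
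the space of real functions with transform $r/q$, $\deg r<\deg q$. It has dimension $\deg q$ and is
invariant under the operator
\[ T\phi=\phi+\phi'/\lambda . \]
We use two operations on systems. The first is the Erlang tail of \cite{HT}, in the form given in
\cite{Per1}.

\begin{lemma}[Tail]\label{lem:tail}
Any system can be extended by $n$ phases so that its characteristic polynomial is multiplied by
$(s+\lambda)^n$ and the following holds. The new system generates every $\phi$ such that
$(T^j\phi)(0)\ge0$ for $0\le j<n$ and $T^n\phi$ is generated by the old system.
\end{lemma}

\begin{proof}
We have $\phi^*(s)=\frac{\lambda}{s+\lambda}\left((T\phi)^*(s)+\phi(0)/\lambda\right)$. So if
$T\phi(x)=\bv e^{\B x}\bb$, then
\[ \phi(x)=\begin{pmatrix}\bv&\phi(0)/\lambda\end{pmatrix}
\exp\left[\begin{pmatrix}\B&\bb\\0&-\lambda\end{pmatrix}x\right]\begin{pmatrix}0\\ \lambda\end{pmatrix}. \]
This settles $n=1$, and the general case follows by induction.
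\end{proof}

\begin{lemma}[Feedback]\label{lem:feedback}
Suppose that the system $(\B,\bb)$ generates $\kappa$ with the vector $\bv$. Then $(\B+\bb\bv,\bb)$ is a
system with characteristic polynomial $\det(s\I-\B)(1-\kappa^*(s))$. For every $\psi$ generated by
$(\B,\bb)$, it generates the function with transform $\psi^*/(1-\kappa^*)$.
\end{lemma}

\begin{proof}
The matrix $\bb\bv$ is nonnegative and $\kappa^*(s)=\bv(s\I-\B)^{-1}\bb$. The first claim is the determinant
formula for a rank one update. The second follows from
$(s\I-\B-\bb\bv)(s\I-\B)^{-1}\bb=(1-\kappa^*(s))\bb$.
\end{proof}

There are five steps. The first three are carried out for each factor $q$ of the grouping.
\begin{itemize}
\item Step 1. We embed $q$ in a path of polynomials $q_u$, $u\ge0$. All roots move to the left as $u$
grows, and the dominant root moves a little more slowly than the others.
\item Step 2. At some $u=L$ the dominant root is so far ahead that $q_L$ is the characteristic
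polynomial of a system.
\item Step 3. We return from $q_L$ to $q_0=q$ in small rounds, each consisting of a tail and a feedback.
This is the main step, and it determines the order.
\item Step 4. The systems of the factors are connected in series. The result generates all functions
near a time shift of $f$.
\item Step 5. A last tail removes the time shift, and the representation is normalized.
\end{itemize}

\subsection{Step 1: A path of polynomials}

Write $q(s)=(s+\lambda_1)w(s)$ and $m=\deg q$. Choose $0<\eta\le1/2$ such that
$e^{\lambda_1x}S_q(x)\ge2\eta$ for $x\ge\theta$. For $u\ge0$ let
\[ a_u=\lambda_1+(1-\eta)u,\qquad w_u(s)=w(s+u),\qquad q_u(s)=(s+a_u)w_u(s). \]
Let $\mathcal P$ be the space of real polynomials of degree less than $m$, normed by the largest absolute
value of a coefficient. For $r\in\mathcal P$, let $\ell(r)$ be the coefficient of $s^{m-1}$, and let
$[r]_u\in E(q_u)$ be the function with transform $r/q_u$. Then
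\[ [r]_u(0)=\ell(r),\qquad [r]_u'=[D_ur]_u,\qquad\text{where }D_ur=sr-\ell(r)q_u . \]
The operator $D_u$ on $\mathcal P$ has characteristic polynomial $q_u$, and $[r]_u(x)=\ell(e^{D_ux}r)$.
In particular, $D_uw_u=-a_uw_u$, $\ell(w_u)=1$ and $[w_u]_u(x)=e^{-a_ux}$.

The velocity of the path is $k_u=\partial q_u/\partial u\in\mathcal P$. Logarithmic differentiation gives
$k_u/q_u=(1-\eta)/(s+a_u)+w_u'/w_u$, that is,
\[ [k_u]_u(x)=(1-\eta)e^{-a_ux}+e^{-ux}\left(S_q(x)-e^{-\lambda_1x}\right). \]
Since $2\eta-1\le0$, we obtain
\begin{equation}\label{eq:velocity}
e^{a_ux}[k_u]_u(x)=1-\eta+e^{-\eta ux}\left(e^{\lambda_1x}S_q(x)-1\right)\ge\eta
\qquad(u\ge0,\ x\ge\theta).
\end{equation}

\subsection{Step 2: The initial system}

We move one eigenvalue by a rank one matrix, following Brauer \cite{Brauer}.

\begin{lemma}\label{lem:start}
For some $L>0$ there is a system of order $m$ with characteristic polynomial $q_L$ which generates
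$[r]_L$ for all $r$ in a neighborhood of $w_L$.
\end{lemma}

\begin{proof}
The case $m=1$ is trivial. Otherwise choose a real $m\times m$ matrix $\X$ such that $\X\1=0$, the subspace
$\1^\perp$ is invariant, and the restriction of $\X$ to it has characteristic polynomial $w$ and cyclic
vector $\ev_1-\1/m$. A suitable conjugate of the companion matrix of $w$ provides this restriction. Let
\[ \B=\X+\frac{\eta L-\lambda_1}{m}\1\1^T-L\I,\qquad\bb=\ev_1 . \]
For large $L$ this is a system, and its characteristic polynomial is $q_L$. As $s+a_L$ and $w_L$ are
coprime, $\ev_1$ is cyclic for $\B$. Hence $\bv\mapsto\bv e^{\B x}\ev_1$ is an isomorphism onto $E(q_L)$. It
maps the strictly positive vector $\1^T$ to $e^{-a_Lx}=[w_L]_L(x)$.
\end{proof}

\subsection{Step 3: Moving the eigenvalues}

\subsubsection{Heuristic argument}

To replace the factor $q_v$ of the characteristic polynomial by $q_u$, where $u=v-\epsilon$, we need
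feedback with transform $1-q_u/q_v\approx\epsilon k_v/q_v$. If $\theta=0$, this is the transform of a positive
function by \eqref{eq:velocity}, and its poles are eigenvalues of the current system. A tail of
$O(\lambda)$ phases lets the system generate it. The step size does not depend on $R$, so the number of
rounds is bounded.

If $\theta>0$, the feedback function may be negative on $[0,\theta)$. We cover the negative part with one
more phase, of rate $R+1$, whose eigenvalue is moved to $-R$ by the same feedback. At time $\theta$ this
phase contributes only about $e^{-\theta R}$, and this limits the step size.

\subsubsection{Formal proof}

The estimates must be the same in all rounds. They are collected in two lemmas, which are proved in
Appendix \ref{app:upper}.

\begin{lemma}\label{lem:uniform}
There are linear functionals $c_u$ on $\mathcal P$ such that $e^{a_ux}e^{D_ux}r\to c_u(r)w_u$ as $x\to\infty$,
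uniformly for $0\le u\le L$ and $\|r\|\le1$. There is also $C_0\ge1$ such that
$|[r]_u(x)|\le C_0\|r\|e^{-a_ux}$ for all $r\in\mathcal P$, $x\ge0$ and $0\le u\le L$.
\end{lemma}

Fix $0<\rho\le\eta/(4C_0)$ so small that the ball $\|r-w_L\|\le\rho$ lies in the neighborhood of Lemma
\ref{lem:start}.

\begin{lemma}\label{lem:estimates}
There are $\tau_1,C_1>0$ such that the following holds for all large $\lambda$, with
$n=\lceil\tau_1\lambda\rceil$. If $0\le v\le L$, and $\|r-w_v\|\le2\rho$ or $\|r-k_v\|\le2\rho$, then
\begin{itemize}
\item[T1)] $T^n[r]_v$ is a positive multiple of some $[\tilde r]_v$ with $\|\tilde r-w_v\|\le\rho$;
\item[T2)] $(T^j[r]_v)(0)>0$ for $\theta\lambda\le j<n$, and for all $0\le j<n$ if $\|r-w_v\|\le2\rho$;
\item[T3)] $|(T^j[r]_v)(0)|\le C_1$ for $0\le j<n$.
\end{itemize}
\end{lemma}

Call a system \emph{$u$-good} if it generates $[r]_u$ whenever $\|r-w_u\|\le\rho$, and its characteristic
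polynomial is $q_u$ times powers of $s+R$ and $s+\lambda$. The system of Step 2 is $L$-good.

Choose $0<\epsilon_0\le1$ such that whenever $0\le u<v\le L$ and $\epsilon=v-u\le\epsilon_0$,
\begin{equation}\label{eq:eps0}
\|w_u-w_v\|\le\rho/2\quad\text{and}\quad\|k-k_v\|\le\rho,\qquad\text{where }k=(q_v-q_u)/\epsilon .
\end{equation}
Put $\epsilon_1=\epsilon_0$ if $\theta=0$, and $\epsilon_1=\min\{\epsilon_0,\,e^{-\theta(R+2)}/(2C_1)\}$ if $\theta>0$.

\begin{lemma}\label{lem:round}
For all large $R$ the following holds. If $0\le u<v\le L$ and $\epsilon=v-u\le\epsilon_1$, then every $v$-good
system can be turned into a $u$-good system with at most $n+1$ more phases.
\end{lemma}

\begin{proof}
Let $W=\{r\in\mathcal P:\|r-w_u\|\le\rho\}$.

\medskip\noindent\emph{The case $\theta=0$.}
Add a tail of $n$ phases. By \eqref{eq:eps0}, T1, T2 and Lemma \ref{lem:tail}, the extended system generates
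$\kappa=\epsilon[k]_v$ and all $[r]_v$ with $r\in W$. Since $1-\kappa^*=q_u/q_v$, feedback with $\kappa$ replaces
$q_v$ by $q_u$ in the characteristic polynomial and turns $[r]_v$ into $[r]_u$.

\medskip\noindent\emph{The case $\theta>0$.}
Let $\mu=R+1$. For $r\in\mathcal P$ put $y_r=(D_v+\mu)^{-1}r$, so that $r=(s+\mu)y_r-\ell(y_r)q_v$. The function
\[ \psi_r(x)=[r-y_r]_v(x)+\ell(y_r)e^{-\mu x}
\qquad\text{has the transform}\qquad \psi_r^*(s)=\frac{r(s)}{q_v(s)}\cdot\frac{s+R}{s+\mu}. \]
As $R\to\infty$, we have $\mu y_r\to r$ uniformly in $v$ and on bounded sets of $r$. Also
$\ell(r)\ge1-\rho>0$ on $W$. Hence for large $R$, uniformly in $u$ and $v$,
\[ \|y_r\|\le\rho/2\quad(r\in W\cup\{k\}),\qquad\ell(y_r)>0\quad(r\in W). \]
By \eqref{eq:eps0}, $\|r-y_r-w_v\|\le2\rho$ for $r\in W$, and $\|k-y_k-k_v\|\le2\rho$. Define
\[ \kappa(x)=e^{-\mu x}+\epsilon\psi_k(x)=\epsilon[k-y_k]_v(x)+\left(1+\epsilon\ell(y_k)\right)e^{-\mu x}. \]
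The last coefficient is at least $1/2$, and
\begin{equation}\label{eq:kappa}
1-\kappa^*(s)=\frac{s+R}{s+\mu}\left(1-\frac{\epsilon k(s)}{q_v(s)}\right)=\frac{(s+R)\,q_u(s)}{(s+\mu)\,q_v(s)} .
\end{equation}

Take the direct sum of the $v$-good system and the one-phase system $(-\mu,1)$, and then add a tail of
$n$ phases. The operator $T$ multiplies $e^{-\mu x}$ by $1-\mu/\lambda>0$. So by T1 the direct sum generates
$T^n\kappa$ and $T^n\psi_r$ for $r\in W$. By T2, $(T^j\psi_r)(0)>0$ for $0\le j<n$ and $r\in W$, and
$(T^j\kappa)(0)>0$ for $\theta\lambda\le j<n$. For the remaining $j$, note that $\lambda=R^2$ gives
$\lambda\ln(1-\mu/\lambda)=-R-\frac32+o(1)$. Thus for large $R$ and $j<\min\{\theta\lambda,n\}$, T3 yields
\[ (T^j\kappa)(0)\ge-\epsilon C_1+\tfrac12(1-\mu/\lambda)^{\theta\lambda}\ge-\epsilon C_1+\tfrac12e^{-\theta(R+2)}\ge0 . \]
By Lemma \ref{lem:tail}, the extended system generates $\kappa$ and all $\psi_r$ with $r\in W$.

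Now apply feedback with $\kappa$. By \eqref{eq:kappa}, $\psi_r^*/(1-\kappa^*)=r/q_u$. The three operations
together multiply the characteristic polynomial by $(s+R)(s+\lambda)^nq_u/q_v$. The resulting system is
therefore $u$-good.
\end{proof}

We apply Lemma \ref{lem:round} $\lceil L/\epsilon_1\rceil=O(e^{\theta R})$ times. This gives a $0$-good system of order
$O(\lambda e^{\theta R})$. It generates an open neighborhood of $e^{-\lambda_1x}$ in $E(q)$ which does not depend on $R$.

\subsection{Step 4: Connecting the groups}

\begin{lemma}\label{lem:series}
Let $\mathcal U_i$ be an open neighborhood of $e^{-\lambda_1x}$ in $E(q_i)$, $1\le i\le n_1$. There are $\tau>0$ and an
open set $\mathcal C\subset E(p)$ containing $f(\tau+\cdot)$ with the following property. Given, for each $i$, a
system that generates all of $\mathcal U_i$, there is a system that generates all of $\mathcal C$ and whose
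characteristic polynomial is the product of theirs.
\end{lemma}

The proof is in Appendix \ref{app:upper}. We apply the lemma to the systems of Step 3. The time $\tau$ and
the set $\mathcal C$ are then independent of $R$.

\subsection{Step 5: Markovian representation}

By \eqref{eq:euler} in Appendix \ref{app:facts}, applied to differentiation on $E(p)$, we have
$T^{\lceil\tau\lambda\rceil}f\to f(\tau+\cdot)$ as $\lambda\to\infty$. So $T^{\lceil\tau\lambda\rceil}f\in\mathcal C$ for large
$\lambda$. If $(\av,\A)$ is any fixed Markovian representation of $f$, then for large $\lambda$ also
\begin{equation}\label{eq:coeff}
(T^jf)(0)=\av(\I+\A/\lambda)^j(-\A\1)\ge0\qquad\text{for all }j\geq 0
\end{equation}
(cf.\ \cite{Maier}). Hence the system of Step 4, with a tail of $\lceil\tau\lambda\rceil$ phases, generates $f$.
Its order is $O(\lambda e^{\theta R})$, and its characteristic polynomial is $p$ times powers of $s+R$ and
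$s+\lambda$. The following standard normalization (cf.\ \cite{CM}) completes the proof of Theorem
\ref{thm:upper}.

\begin{lemma}\label{lem:normal}
Suppose that a system generates $f$ and that all roots of its characteristic polynomial $\chi$ have
negative real part. Then $f$ has a Markovian representation whose characteristic polynomial divides $\chi$.
\end{lemma}

\begin{proof}
Let $f(x)=\bv e^{\B x}\bb$ and $\vv=\int_0^\infty e^{\B x}\bb\,dx\ge0$, so that $\B\vv+\bb=0$. If $v_i=0$, row $i$ of this
equation shows that $b_i=0$ and that $B_{ij}=0$ whenever $v_j>0$. Thus $\B$ is block triangular, and the
phases with $v_i=0$ can be deleted without changing $f$. After this, with $\mx V=\mathrm{diag}(\vv)$, the pair
$(\bv\mx V,\mx V^{-1}\B\mx V)$ is a Markovian representation of $f$.
\end{proof}

Theorem \ref{thm:upper} with $\theta=0$ gives the upper bound in Theorem \ref{thm:main}b and the first half of
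Theorem \ref{thm:two}b. With arbitrary $\theta>\theta^+$ it gives the upper bound in Theorem \ref{thm:main}c and
Theorem \ref{thm:two}a.

The upper bound in Theorem \ref{thm:single} needs only the present step, and is the construction of
\cite{HT}. A chain of $d$ phases of rate $\lambda_1$ generates $Q(x)e^{-\lambda_1x}$ for all polynomials $Q$ of
degree $d-1$ with positive coefficients. These functions form an open set $\mathcal C$, which contains
$f(\tau+\cdot)$ for every $\tau>\tau_*$. Taking $\lambda=R$, we get $N_f(R)\le d+\lceil\tau R\rceil$ for every such
$\tau$ and all large $R$.

\section{Worked examples}\label{sec:examples}

The worked example of \cite{HT} has
\[ p(s)=(s+1)^2(s+3)(s+4)\left((s+5)^2+9\right). \]
The representation found there has the extra eigenvalues $-2$, $-8$, $-10$ and $-806600$. The first two
come from the Feedback-Erlang block. For the grouping $q_1=s+1$, $q_2=p/q_1$ we have
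\[ S_{q_2}(x)=e^{-x}+e^{-3x}+e^{-4x}+2e^{-5x}\cos3x>0 . \]
So the trace condition holds, and the four values can be replaced by the single value $-R$ for any
large $R$, using $O(R)$ phases.

Next, let $f_\omega(x)$ be proportional to $e^{-x}+e^{-2x}\cos\omega x$, where $\omega>0$. This is a PH density
by \cite{OC90}. Its poles are $-1$ and $-2\pm\ii\omega$, and
\[ S_p(x)=e^{-x}\left(1+2e^{-x}\cos\omega x\right). \]
A Markovian representation of order $3$ would satisfy $0\le\tr(\B+\frac53\I)^2=\frac23-2\omega^2$ by Lemma
\ref{lem:metzler} below, so there is none for $\omega>1/\sqrt3$.
\begin{itemize}
\item Let $\omega=2$. The cosine is negative only if $x>\pi/4>\ln2$, so $S_p>0$ and $N_f(R)$ grows linearly.
\item Let $\omega=7\pi/(3\ln3)\approx6.67$ and $x_0=\frac12\ln3$. Then $\omega x_0=7\pi/6$ and $S_p(x_0)=0$.
The function $e^{-x}\cos\omega x$ is strictly increasing while $\pi\le\omega x\le3\pi/2$. It is nonnegative while
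$3\pi/2\le\omega x\le5\pi/2$, and after that $e^{-x}<1/3$. Hence $\theta^-=\theta^+=x_0$, and
\[ N_f(R)=3^{R/2+o(R)} . \]
The procedure of \cite{HT} represents the complex pair by a Feedback-Erlang block of $22$ phases. A
representation without slow extra eigenvalues needs exponentially many. This is also the density of
Theorem \ref{thm:two}c.
\end{itemize}

Finally, let $f(x)$ be proportional to $((x-1)^2+\delta)e^{-x}$ with a fixed $\delta>0$. Here $\tau_*=1$, so
$N_f(R)/R\to1$.

\section{Conclusion}

The slow extra eigenvalues in the constructive characterization theorem can always be removed, and
two distinct fast ones suffice in their place. Unless the distribution has a Markovian representation
without extra eigenvalues, the price of a speed $R$ is linear under the trace condition and exponential
otherwise. These results are asymptotic in $R$ for a fixed distribution, and the lower bounds do not
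concern the order of unrestricted representations. Two quantities are not determined here: the
exponent in the tangential case $\theta^-<\theta^+$, and the constant of the linear case when there are
several distinct poles.

\appendix

\section{Norms, Metzler matrices and cones}\label{app:facts}

Column vectors carry the maximum norm and matrices the induced norm. By \cite[Lemma 8]{HT}, every
square matrix $\mx D$ satisfies
\begin{equation}\label{eq:euler}
\left\|(\I+\mx D/\lambda)^j-e^{\mx Dj/\lambda}\right\|\le\frac{j\|\mx D\|^2}{2\lambda^2}\,e^{j\|\mx D\|/\lambda}
\qquad(\lambda>0,\ j=0,1,\dots).
\end{equation}

The last inequality of the next lemma is that of Johnson \cite{Johnson} and of Loewy and London \cite{LL}.

\begin{lemma}\label{lem:metzler}
If $\X$ is a Metzler matrix of size $N$, $x\ge0$ and $k$ is a positive integer, then $e^{\X x}\ge0$ and
\[ \tr\X^2\ge0,\qquad\tr e^{\X x}\ge N+x\tr\X,\qquad\tr e^{\X x}\ge N^{1-k}\left(\tr e^{\X x/k}\right)^k . \]
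\end{lemma}

\begin{proof}
All terms of $\tr\X^2=\sum_{i,j}X_{ij}X_{ji}$ are nonnegative. Adding a multiple of $\I$ to make $\X$
nonnegative and expanding the exponential, we see that $e^{\X x}\ge0$ and
$(e^{\X x})_{ii}\ge e^{X_{ii}x}\ge1+X_{ii}x$. Finally, $(e^{\X x})_{ii}\ge((e^{\X x/k})_{ii})^k$, and $t^k$ is convex
for $t\geq 0$.
\end{proof}

\begin{lemma}\label{lem:adj}
If $\X$ is Metzler and its eigenvalues have nonpositive real part, then the elements of $\adj(z\I-\X)$ are
polynomials in $z$ with nonnegative coefficients.
\end{lemma}

\begin{proof}
The spectral radius of a nonnegative matrix is at least that of any principal submatrix. After a shift,
this shows that the eigenvalues of each principal submatrix of $\X$ have nonpositive real part. Its
characteristic polynomial is therefore a product of linear and quadratic factors with nonnegative
coefficients. Now use the path expansion of cofactors,
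\[ \adj(z\I-\X)_{ij}=\sum_{\pi}X_{i_0i_1}\cdots X_{i_{l-1}i_l}\det(z\I-\X_\pi). \]
Here $\pi$ runs over the sequences $i=i_0,\dots,i_l=j$ of distinct indices, $\X_\pi$ is obtained by deleting
the rows and columns in $\pi$, and an empty determinant is $1$.
\end{proof}

We also need two classical facts. By Auerbach's lemma, for every $d$-dimensional real normed space $V$
there is a linear bijection $\U:\mathbb R^d\to V$ with $\|\cc\|\le\|\U\cc\|\le d\|\cc\|$. Yudin's theorem (see
\cite[Section II.3]{Schaefer}) concerns a closed convex cone $K\subset\mathbb R^d$ with $K\cap(-K)=\{0\}$. If
$\{\cc,0\}$ has a least upper bound for every $\cc$ in the order defined by $K$, then $K$ is the nonnegative
orthant in some basis of $\mathbb R^d$.

\section{Proofs for the lower bounds}\label{app:lower}

\subsection{The exponential bound in Theorem \ref{thm:main}c}

\begin{lemma}\label{lem:group}
Suppose that the extra eigenvalues of the Markovian representation $(\bv,\B)$ have real part less than
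$-\Lambda$. Then there are a grouping $p=q_1\cdots q_{n_1}$ and Metzler matrices $\X_1,\dots,\X_{n_1}$, none larger
than $\B$, such that $\det(s\I-\X_i)$ is $q_i$ times a polynomial whose roots are extra eigenvalues.
\end{lemma}

\begin{proof}
Order the phases so that $\B$ is block triangular with irreducible diagonal blocks. The eigenvalue
$-\lambda_1$ of $\B$ has maximal real part and multiplicity $n_1$. By the Perron--Frobenius theorem it is simple
in every block in which it occurs, so it occurs in exactly $n_1$ blocks. Take these as
$\X_1,\dots,\X_{n_1}$, and add the other diagonal blocks to $\X_1$ as direct summands. Let $q_i$ collect the
eigenvalues of $\X_i$ with real part at least $-\Lambda$.
\end{proof}

Let $R>\Lambda$ and $N=N_f(R)$, and apply the lemma to an optimal representation. For each factor $q$ of the
grouping and its matrix $\X$,
\begin{equation}\label{eq:trace}
\left|\tr e^{\X x}-S_q(x)\right|\le Ne^{-Rx}\qquad(x\ge0).
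\end{equation}
The grouping may depend on $R$. There are only finitely many, so we can make the choices below for each
of them in advance.

Let $0\le\theta<\theta^-$. Every grouping has a factor $q$ and a point $x_0\ge\theta$ with $S_q(x_0)<0$. The trace in
\eqref{eq:trace} is nonnegative, so $N\ge|S_q(x_0)|e^{\theta R}$. Hence $\liminf R^{-1}\ln N_f(R)\ge\theta^-$.

Now assume only that the trace condition fails. Every grouping has a factor $q$ and a point $x_0>0$ with
$S_q(x_0)\le0$. As $S_q(0)\ge1$, there is a positive integer $k$ with $S_q(x_0/k)\ge1/2$. We claim that
$N\ge\frac14e^{Rx_0/k}$. If not, \eqref{eq:trace} gives $\tr e^{\X x_0/k}\ge1/4$, and then \eqref{eq:trace} and Lemma
\ref{lem:metzler} give
\[ Ne^{-Rx_0}\ge\tr e^{\X x_0}\ge N^{1-k}4^{-k}, \]
which is the claimed inequality after all. So the lower limit is positive. This also shows that cases a)
and c) of Theorem \ref{thm:main} exclude each other. \qed

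\subsection{The negative statements in Theorem \ref{thm:two}}

Let $\X$ be a Metzler matrix with characteristic polynomial $q(s)(s+\lambda)^j$, where $\deg q\geq 1$ and the
roots of $q$ have real part greater than $-\lambda$. Then $\Y=\X+\lambda\I$ has positive trace, and Lemma
\ref{lem:metzler} gives $e^{\lambda x}S_q(x)+j=\tr e^{\Y x}\ge\deg q+j$. Thus
\begin{equation}\label{eq:one}
S_q(x)>0\qquad(x\ge0).
\end{equation}
Together with Lemma \ref{lem:group}, this proves the second half of part b).

For part c), take $f_\omega$ of Section \ref{sec:examples} with $\omega=7\pi/(3\ln3)$. Suppose that a Markovian
representation $(\bv,\B)$ has at most one distinct eigenvalue that is not a pole. Deleting unreachable phases
only removes eigenvalues, so we may assume that $\bv e^{\B}$ is strictly positive. Then
$\int_{x+1}^\infty f_\omega=\bv e^{\B}e^{\B x}\1$ shows that $\|e^{\B x}\|=O(e^{-x})$. Hence the spectrum of $\B$ is
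contained in $\{-1,\,-2\pm\ii\omega,\,-\lambda\}$ for some real $\lambda>1$.

Let $\X$ be an irreducible diagonal block in which $-2\pm\ii\omega$ occur, with multiplicity $k\ge1$. The
multiplicity $l$ of $-1$ in $\X$ is $0$ or $1$. By Lemma \ref{lem:metzler},
\[ 0\le\tr(\X+\lambda\I)^2=l(\lambda-1)^2+2k\left((\lambda-2)^2-\omega^2\right), \]
which excludes $1<\lambda\le2$. So \eqref{eq:one} applies, and $l+2ke^{-x}\cos\omega x>0$ for all $x\geq 0$. This is
false at $x=\pi/\omega$, where $2e^{-x}=2\cdot3^{-3/7}>1$. \qed

\subsection{The lower bound in Theorem \ref{thm:single}}

Let $c=\liminf N_f(R)/R$, which is finite by Step 5. Take optimal representations $(\bv,\B)$ along a sequence
$R\to\infty$ with $N_f(R)/R\to c$. Write their extra eigenvalues as $-\lambda_1-\nu_j$, so that
$\Re\nu_j\ge R-\lambda_1>0$. Lemma \ref{lem:adj} applies to $\X=\B+\lambda_1\I$, and
\[ P^*(z)=f^*(z-\lambda_1)=\frac{\bv\adj(z\I-\X)(-\B\1)}{z^d\prod_j(z+\nu_j)} . \]
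As $\prod_j\nu_j>0$, the Laurent polynomial $P^*(z)\prod_j(1+z/\nu_j)$ has nonnegative coefficients.

The sum $\sum_j1/\nu_j$ is real and lies between $0$ and $N_f(R)/(R-\lambda_1)$. Along a subsequence it converges to
some $\sigma\in[0,c]$. Since $\sum_j|\nu_j|^{-2}\to0$, we have $\prod_j(1+z/\nu_j)\to e^{\sigma z}$ uniformly on compact
sets. So $P^*(z)e^{\sigma z}$ has nonnegative Laurent coefficients. Because $P^*(z)=\sum_kP^{(k)}(0)z^{-k-1}$, the
coefficient of $z^{-k-1}$ is
\[ \sum_{i\ge0}P^{(k+i)}(0)\frac{\sigma^i}{i!}=P^{(k)}(\sigma). \]
Therefore $c\ge\sigma\ge\tau_*$. \qed

\subsection{The linear bound in Theorem \ref{thm:main}b}

Suppose that $R_k\to\infty$ and $N_f(R_k)/R_k\to0$, and let $(\bv_k,\B_k)$ be optimal representations. We must
show that $f$ has a Markovian representation of order $d$. The idea that well separated slow modes
describe a simplex is familiar from metastability \cite{GS}. We need a form of it that allows the number
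of phases to grow and puts no bound on the rates.

\medskip\noindent\emph{The projection onto the slow modes is almost nonnegative.}

Let $h_k(z)=\prod_j(1+z/\mu_j)$, where the $-\mu_j$ are the extra eigenvalues of $\B_k$. Since
$\sum_j|\mu_j|^{-1}\to0$, we have $h_k\to1$ uniformly on compact sets. Put $\mx M_k(z)=z(z\I-\B_k)^{-1}$. For real
$s>0$ the matrix $\mx M_k(s)=\int_0^\infty se^{-sx}e^{\B_kx}dx$ is nonnegative and has norm at most $1$. By Lemma
\ref{lem:adj}, $|\adj(z\I-\B_k)|\le\adj(|z|\I-\B_k)$ element-wise, and so
\[ \|\mx M_k(z)\|\le\frac{p(|z|)\,h_k(|z|)}{|p(z)\,h_k(z)|} . \]
Fix $r_0>\max_j|\lambda_j|$ such that $p(|z|)\le2|p(z)|$ for $|z|\ge r_0$. For any $r_1>r_0$ and all large $k$, the
function $\mx M_k$ is analytic and bounded by $3$ on the annulus $r_0\le|z|\le r_1$. By Cauchy's estimates, its
Laurent coefficients of $z^j$ and $z^{-j}$ ($j\geq 0$) have norm at most $3r_1^{-j}$ and $3r_0^{\,j}$.

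The constant coefficient is the spectral projection $\Pj_k$ of $\B_k$ belonging to the poles. It is a real
matrix of rank $d$. The coefficient of $z^{-1}$ is $\B_k\Pj_k$. Thus, for large $k$,
\[ \|\Pj_k\|\le3,\qquad\|\B_k\Pj_k\|\le3r_0,\qquad
\|\Pj_k-\mx M_k(\sqrt{r_0r_1})\|\le6\sum_{j\ge1}(r_0/r_1)^{j/2}. \]
As $r_1$ is arbitrary, the distance of $\Pj_k$ from the nonnegative matrices tends to $0$.

Let $\yy=\yy^+-\yy^-$ be the decomposition of a vector into its positive and negative parts. Call a bounded
sequence of vectors $\yy_k$ \emph{almost nonnegative} if $\|\yy_k^-\|\to0$. This property is preserved by
$\Pj_k$, as we have just shown, and by $e^{\B_kx}$.

\medskip\noindent\emph{The slow modes have a limit.}

Use Auerbach's lemma to choose bijections $\U_k$ from $\mathbb R^d$ onto the range of $\Pj_k$, and put
\[ \A_k=\U_k^{-1}\B_k\U_k,\qquad\av_k=\bv_k\U_k,\qquad\vv_k=\U_k^{-1}\Pj_k\1,\qquad g_k(\cc)=\|(\U_k\cc)^-\| . \]
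The first three sequences are bounded. The functions $g_k$ are nonnegative, sublinear and $d$-Lipschitz.
After passing to a subsequence, they converge to $\A$, $\av$, $\vv$ and (pointwise) $g$. The characteristic
polynomial of $\A$ is $p$.

The set $K=\{\cc:g(\cc)=0\}$ is a closed convex cone, and $K\cap(-K)=\{0\}$ because
$\max\{g(\cc),g(-\cc)\}\ge\|\cc\|$. We have $\cc\in K$ if and only if $\U_k\cc$ is almost nonnegative. Since $g_k$
converges, this can be tested along any subsequence.

\medskip\noindent\emph{The cone $K$ is an orthant.}

We adapt the classical proof that the range of a positive projection is a lattice \cite{Schaefer}. Given
$\cc$, let $\cc'$ be a limit point of the bounded sequence $\U_k^{-1}\Pj_k(\U_k\cc)^+$. Along a subsequence,
\[ \U_k\cc'=\Pj_k(\U_k\cc)^++o(1),\qquad\U_k(\cc'-\cc)=\Pj_k(\U_k\cc)^-+o(1). \]
So $\cc'\in K$ and $\cc'-\cc\in K$. If also $\cc''\in K$ and $\cc''-\cc\in K$, then
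\[ \U_k\cc''-(\U_k\cc)^+=\min\{\U_k\cc'',\,\U_k(\cc''-\cc)\} \]
is almost nonnegative, and applying $\Pj_k$ gives $\cc''-\cc'\in K$. Thus $\cc'$ is the least upper bound of
$\{\cc,0\}$. By Yudin's theorem we may change the basis so that $K$ is the nonnegative orthant.

\medskip\noindent\emph{The limit generates $f$.}

For $\cc\in K$ and $x\ge0$, the sequence $\U_ke^{\A x}\cc=e^{\B_kx}\U_k\cc+o(1)$ is almost nonnegative, and
$\av\cc=\lim\bv_k\U_k\cc\ge0$. Hence $e^{\A x}\ge0$, so $\A$ is Metzler, and $\av\ge0$. The sequence
\[ \U_k(\vv-e^{\A x}\vv)=\Pj_k(\1-e^{\B_kx}\1)+o(1) \]
is almost nonnegative too. Therefore $\vv-e^{\A x}\vv\ge0$, and dividing by $x\to0$ gives $-\A\vv\ge0$.

The function $\int_x^\infty f=\bv_ke^{\B_kx}\1$ contains only the exponents $-\lambda_j$, so for large $k$ it equals
$\bv_ke^{\B_kx}\Pj_k\1=\av_ke^{\A_kx}\vv_k$. In the limit it equals $\av e^{\A x}\vv$. Thus the system $(\A,-\A\vv)$ generates
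$f$, and Lemma \ref{lem:normal} gives a Markovian representation of order $d$. \qed

\section{Proofs for the upper bounds}\label{app:upper}

\subsection{Proof of Lemma \ref{lem:uniform}}

The operator $D_u+a_u$ has the simple eigenvalue $0$ with eigenvector $w_u$. The corresponding spectral
projection has the form $r\mapsto c_u(r)w_u$. The other eigenvalues are $\zeta+\lambda_1-\eta u$, where $w(\zeta)=0$. For
$0\le u\le L$ they stay in a compact subset of the open left half-plane. Let $\Gamma$ be a contour around this
set, inside the same half-plane. Then
\[ e^{a_ux}e^{D_ux}r=c_u(r)w_u+\frac1{2\pi\ii}\oint_\Gamma e^{zx}(z-D_u-a_u)^{-1}r\,dz . \]
The resolvent is continuous, hence bounded, on $\Gamma\times[0,L]$. So for $\|r\|\le1$ the integral is uniformly
bounded for $x\geq 0$ and tends to $0$ uniformly. Setting $x=0$ shows that $c_u(r)w_u$ is uniformly bounded as
well. Applying $\ell$ gives the constant $C_0$. \qed

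\subsection{Proof of Lemma \ref{lem:estimates}}

The pairs $(v,r)$ in the lemma form a bounded set, and all limits below are uniform on it. By
\eqref{eq:velocity}, Lemma \ref{lem:uniform} and $2\rho C_0\le\eta/2$,
\begin{equation}\label{eq:margin}
e^{a_vx}[r]_v(x)\ge\eta/2
\end{equation}
for $x\ge\theta$. If $\|r-w_v\|\le2\rho$, this holds for all $x\ge0$, because $e^{a_vx}[w_v]_v(x)=1$. Letting $x\to\infty$
gives $c_v(r)\ge\eta/2$. By Lemma \ref{lem:uniform} we can therefore choose $\tau_1>\theta$ such that
\[ \left\|\frac{e^{a_v\tau_1}}{c_v(r)}\,e^{D_v\tau_1}r-w_v\right\|\le\frac\rho2 \]
for all these pairs. Now $T^j[r]_v=[(1+D_v/\lambda)^jr]_v$. By \eqref{eq:euler}, $(1+D_v/\lambda)^n\to e^{D_v\tau_1}$ as
$\lambda\to\infty$, which proves T1. Also by \eqref{eq:euler},
\[ \max_{0\le j<n}\left|(T^j[r]_v)(0)-[r]_v(j/\lambda)\right|\to0 . \]
Here $j/\lambda<\tau_1$. So $[r]_v(j/\lambda)\ge\frac\eta2e^{-a_L\tau_1}$ whenever \eqref{eq:margin} applies, which proves
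T2. Finally, $|[r]_v(j/\lambda)|\le C_0\|r\|$ proves T3. \qed

\subsection{Proof of Lemma \ref{lem:series}}

The argument plays the role of \cite[Lemma 9]{HT}. For $\psi\in E(q_i)$ let $c(\psi)$ be the residue of $\psi^*$
at $-\lambda_1$. As $t\to\infty$,
\begin{equation}\label{eq:shift}
e^{\lambda_1t}\psi(t+\cdot)\to c(\psi)e^{-\lambda_1\cdot}\qquad\text{in }E(q_i).
\end{equation}
For $i\ge2$ choose $\phi_i\in\mathcal U_i$ with $c(\phi_i)>0$ and $\phi_i^*=r_i/q_i$, where $r_i$ has no root in common with
$p$. This is possible because the last condition excludes only finitely many proper subspaces. Define the
linear map
\[ \Phi:E(q_1)\times\dots\times E(q_{n_1})\to E(p),\qquad
\Phi(\psi_1,\dots,\psi_{n_1})=\sum_{i=1}^{n_1}\psi_i*\phi_{i+1}*\dots*\phi_{n_1}, \]
where $*$ is convolution and the last term is $\psi_{n_1}$.

\medskip\noindent\emph{The map $\Phi$ is a bijection.}

Suppose that $\Phi(\psi_1,\dots,\psi_{n_1})=0$ and that $\psi_i$ is the first nonzero component. Then
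\[ \psi_i^*=-\sum_{l>i}\frac{\psi_l^*}{\phi_{i+1}^*\cdots\phi_l^*} . \]
The term with index $l$ is a polynomial divided by $r_{i+1}\cdots r_l$, so it has no pole at a root of $p$. Hence
the strictly proper function $\psi_i^*$ has no pole at all and vanishes, a contradiction. So $\Phi$ is injective,
and both spaces have dimension $d$.

It follows that
\[ \mathcal C=\{\Phi(t_1\psi_1,\dots,t_{n_1}\psi_{n_1}):\ t_i>0,\ \psi_i\in\mathcal U_i\} \]
is open in $E(p)$. Let $(\B_i,\bb_i)$ be the given systems, and let $\bv_i$ generate $\phi_i$. Take the block
bidiagonal matrix with diagonal blocks $\B_i$ and upper blocks $\bb_i\bv_{i+1}$, and the column vector with blocks
$0,\dots,0,\bb_{n_1}$. This system has the required characteristic polynomial and generates all of $\mathcal C$.

\medskip\noindent\emph{The shifts of $f$ enter $\mathcal C$.}

Write $f(t+\cdot)=\Phi(\psi_1^t,\dots,\psi_{n_1}^t)$. The identity $(\psi*\phi)'=\psi'*\phi+\psi(0)\phi$ shows that
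\[ \partial_t\psi_1^t=(\psi_1^t)',\qquad\partial_t\psi_i^t=(\psi_i^t)'+\psi_{i-1}^t(0)\,\phi_i\quad(i\ge2). \]
Therefore $\psi_1^t=\psi_1^0(t+\cdot)$, and for $i\ge2$
\[ e^{\lambda_1t}\psi_i^t=e^{\lambda_1t}\psi_i^0(t+\cdot)
+\int_0^te^{\lambda_1y}\psi_{i-1}^y(0)\;e^{\lambda_1(t-y)}\phi_i(t-y+\cdot)\,dy . \]
Substitute $y=t\xi$ and use \eqref{eq:shift} and dominated convergence. By induction on $i$,
\begin{equation}\label{eq:limit}
t^{1-i}e^{\lambda_1t}\psi_i^t\to\frac{c(\psi_1^0)\,c(\phi_2)\cdots c(\phi_i)}{(i-1)!}\,e^{-\lambda_1\cdot}\qquad(t\to\infty).
\end{equation}
Only the first term of $\Phi$ can have a pole of order $n_1$ at $-\lambda_1$, so
\[ c(\psi_1^0)\,c(\phi_2)\cdots c(\phi_{n_1})=\lim_{s\downarrow-\lambda_1}(s+\lambda_1)^{n_1}f^*(s). \]
This limit is nonzero by the definition of $n_1$, and nonnegative because $f\ge0$. Hence $c(\psi_1^0)>0$, and all
limits in \eqref{eq:limit} are positive multiples of $e^{-\lambda_1\cdot}$. For large $\tau$, each $\psi_i^\tau$ is thus a
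positive multiple of an element of $\mathcal U_i$, that is, $f(\tau+\cdot)\in\mathcal C$. \qed

\end{document}
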